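# Sharp worst-case complexity of a class of smoothing Newton-type methods for the second-order cone complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dong and Tang proposed smoothing Newton-type methods for the second-order cone complementarity problem (SOCCP) in which the Chen-Harker-Kanzow-Smale (CHKS) function is regularized by $\mu^t$, $t\in(0,1/2]$. We determine their worst-case complexity exponent on solvable monotone problems with a Lipschitz continuous Jacobian. For every admissible choice of parameters with $\mu_0<1$ and a twice continuously differentiable auxiliary function, we prove that: (i) the natural residual falls below $\varepsilon$ within $O(\varepsilon^{1-3/(2t)})$ iterations, with a constant polynomial in the size of the problem; (ii) for every $t$, this many iterations are needed on problems of size polylogarithmic in $1/\varepsilon$; (iii) for $t\in[1/4,1/2]$, they are needed on six-dimensional problems of bounded size. Thus the best worst-case exponent in this class is $2$, and only $t=1/2$ attains it.

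**Keywords:** second-order cone complementarity problem; smoothing Newton-type method; iteration complexity; lower bound

**Mathematics Subject Classification:** 65K05, 90C33, 90C60

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. Let $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_r}$, where $\mathcal K^m=\{(x_1,\bar x)\in\mathbb R\times\mathbb R^{m-1}:x_1\ge\|\bar x\|\}$ and $\mathcal K^1=\mathbb R_+$. The second-order cone complementarity problem (SOCCP) asks for a pair $(x,y)$ with

$$x\in\mathcal K,\quad y\in\mathcal K,\quad x^Ty=0,\quad y=F(x).\tag{1.1}$$

We measure accuracy by the natural residual $\operatorname{res}(x):=\|x-\Pi_{\mathcal K}(x-F(x))\|$, where $\Pi_{\mathcal K}$ is the Euclidean projection onto $\mathcal K$.

Smoothing Newton-type methods are a standard tool for complementarity problems (e.g., [3, 6, 7, 13]). Their global analysis usually assumes a bounded solution set. Sun [14] removed this assumption for a regularization Newton method on monotone Lipschitz problems over the orthant, and Huang, Hu and Han [9] removed it for a smoothing method over symmetric cones. Dong and Tang [5] regularized the CHKS function by $\mu^t$, where $\mu$ is the smoothing parameter and $t\in(0,1/2]$. For solvable monotone SOCCPs, they proved that the iterates are bounded and that the merit function tends to zero. Their analysis gives no global rate and does not distinguish between the admissible values of $t$.

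Complexity bounds are known for other smoothing methods. Burke and Xu [1] treated linear problems with a $P$-matrix. Hotta, Inaba and Yoshise [8] obtained $O(\varepsilon^{-6}\log(1/\varepsilon))$ iterations for strictly feasible monotone linear problems. Dai, Diao, Liu and Zhang [4] recently gave a polynomial path-following smoothing method for linear symmetric cone programs. For monotone problems with a Lipschitz Jacobian, Jiang and Yoon [11] gave nearly matching second-order oracle bounds, with an exponent below one. None of these results determines the complexity of the methods in [5], and we know of no earlier global rate for them.

In this paper we find their exact complexity exponent. Let $N(\varepsilon)$ be the first $k$ with $\operatorname{res}(x^k)\le\varepsilon$. We consider solvable monotone problems with a Lipschitz Jacobian. The parameters of the method are arbitrary but fixed, except that we require $\mu_0<1$ and a $C^2$ auxiliary function $h$. Both requirements hold in the experiments of [5]. Our results are the following.

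(i) $N(\varepsilon)\le M^C\varepsilon^{1-3/(2t)}$, where the size $M$ bounds $r$, the Lipschitz constant of $F'$, the initial residual and the norm of one solution (Theorem 5.1).

(ii) For every $t\in(0,1/2]$ and every small $\varepsilon$, some problem and starting point of size at most $\log^C(1/\varepsilon)$ have $N(\varepsilon)\ge c\,\varepsilon^{1-3/(2t)}$ (Theorem 6.1). Hence the exponent in (i) cannot be improved.

(iii) For $t\in[1/4,1/2]$, the same lower bound holds on $\mathbb R^3_+\times\mathcal K^3$ with bounded size (Theorem 6.1). In this range, (i) is sharp up to a constant factor.

For example, the worst case is of order $\varepsilon^{-2}$ for $t=1/2$ and $\varepsilon^{-5}$ for $t=1/4$.

Several ideas come from earlier work. Our local norm is the barrier Hessian norm of interior-point theory, which also appears in [4]. Prescribing iterates and then interpolating a function follows Cartis, Gould and Toint [2]. Up to signs, the linear part of Example 6.1 contains Murty's matrix [12]. The slowness of descent methods in an oscillating valley was studied by Jarre [10].

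Section 2 collects the algebra we need. Section 3 recalls the reformulation and estimates the linearization error of the smoothing function. Section 4 states the methods. Section 5 proves the upper bound, Section 6 constructs the examples, and Section 7 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive constants that depend only on the parameters of the method and may change between occurrences. We write $U\asymp V$ for $cV\le U\le CV$.

## 2. Euclidean Jordan algebras

We use the following standard facts (see [6]). On $\mathbb R\times\mathbb R^{m-1}$, put $u\circ v:=(u^Tv,\ u_1\bar v+v_1\bar u)$, $u^2:=u\circ u$ and $\mathbf e:=(1,0)$. The symmetric matrix $L_u$ defined by $L_uv=u\circ v$ satisfies $\|L_u\|\le\sqrt2\|u\|$.

Let $m\ge2$. Fix $w$ and a unit vector $\hat w$ with $\bar w=\|\bar w\|\hat w$, and put $\mathbf c_j:=\frac12(1,(-1)^j\hat w)$ for $j=1,2$. Every $u$ can be written as $u=u_{(1)}\mathbf c_1+u_{(2)}\mathbf c_2+u_{(0)}$ with $u_{(0)}\perp\mathbf c_1,\mathbf c_2$. Then $\|u\|^2=\frac12u_{(1)}^2+\frac12u_{(2)}^2+\|u_{(0)}\|^2$ and

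$$u\circ v=\sum_{j=1}^2\big(u_{(j)}v_{(j)}+\langle u_{(0)},v_{(0)}\rangle\big)\mathbf c_j+\frac{u_{(1)}+u_{(2)}}2v_{(0)}+\frac{v_{(1)}+v_{(2)}}2u_{(0)}.\tag{2.1}$$

If $u_{(0)}=0$, then $L_u$ multiplies the three components by $u_{(1)}$, $u_{(2)}$ and $(u_{(1)}+u_{(2)})/2$. We have $w_{(0)}=0$, and functions of $w$ are defined through its spectral values $w_{(1)}\le w_{(2)}$.

On a product of cones, all operations act blockwise. Thus $\|\mathbf e\|^2=r$ and $\Pi_{\mathcal K}(w)=\frac12(w+\sqrt{w^2})$.

## 3. Reformulation of the SOCCP and its linearization error

For $\mu>0$ and $w\in\mathbb R^n$, define

$$G=G(\mu,w):=\sqrt{w^2+4\mu\mathbf e},\qquad p:=\frac{G+w}2,\qquad q:=\frac{G-w}2,\qquad W:=L_p^{-1}L_q.$$

Then $p,q\in\operatorname{int}\mathcal K$ and $p\circ q=\mu\mathbf e$. The matrix $W$ is symmetric positive definite, and $Wp=q$. Since $G'_w=L_G^{-1}L_w$ and $G'_\mu=2L_G^{-1}\mathbf e$, Section 2 gives

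$$\|L_G^{-1}\|\le\frac1{2\sqrt\mu},\qquad\|G'_w\|\le1,\qquad\|G'_\mu\|\le\sqrt{r/\mu}.\tag{3.1}$$

Given a direction $(\Delta\mu,\Delta w)$, the prefix $\Delta$ denotes the derivative in that direction. Put

$$\mathcal E:=\langle\Delta p,W\Delta p\rangle+\langle\Delta q,W^{-1}\Delta q\rangle.$$

Differentiating $p\circ q=\mu\mathbf e$ gives $\Delta q+W\Delta p=(\Delta\mu/\mu)q$. Taking the squared $W^{-1}$-norm, we obtain

$$\mathcal E+2\langle\Delta p,\Delta q\rangle=r(\Delta\mu)^2/\mu.\tag{3.2}$$

The next lemma bounds the linearization error by $\mathcal E$, which can be much smaller than $\|\Delta w\|^2$.

**Lemma 3.1.** *If $\|\Delta w\|+\sqrt{r/\mu}\,|\Delta\mu|\le\sqrt\mu/2$, then, with an absolute constant $C$,*

$$\|G(\mu+\Delta\mu,w+\Delta w)-G-\Delta G\|\le C\mathcal E/\sqrt\mu.$$

*Proof.* Let $G_+:=G(\mu+\Delta\mu,w+\Delta w)$, $D:=G+\Delta G-G_+$ and $U:=\Delta G+G_+-G$. Since $G\circ\Delta G=w\circ\Delta w+2\Delta\mu\,\mathbf e$,

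$$(2G+U)\circ D=(G+\Delta G)^2-G_+^2=(\Delta G)^2-(\Delta w)^2=4\Delta p\circ\Delta q.$$

By (3.1), $\|\Delta G\|\le\sqrt\mu/2$ and $\|G_+-G\|\le\sqrt{\mu/2}$. Hence $\|L_G^{-1}L_U\|\le1$, and so $\|D\|\le4\|L_G^{-1}(\Delta p\circ\Delta q)\|$.

Since $\mathcal E$ is additive over blocks, it suffices to treat one block. In a one-dimensional block, $|\Delta p\,\Delta q|\le\mathcal E/2$, and we are done. Otherwise, $W$ multiplies the three components by

$$W_1=\mu/p_{(1)}^2,\qquad W_2=\mu/p_{(2)}^2,\qquad W_0=\mu/(p_{(1)}p_{(2)}).$$

Therefore $\|\Delta p_{(j)}\|\,\|\Delta q_{(l)}\|\le2\sqrt{W_l/W_j}\,\mathcal E$ for $j,l\in\{0,1,2\}$.

By (2.1), the coefficients of $\mathbf c_1$ and $\mathbf c_2$ in $\Delta p\circ\Delta q$ have modulus at most $4\mathcal E$, and $L_G^{-1}$ divides them by at least $2\sqrt\mu$. In each remaining term, exactly one of $j,l$ is zero, so

$$\sqrt{W_l/W_j}\le\sqrt{p_{(2)}/p_{(1)}}=\sqrt{p_{(2)}q_{(1)}/\mu}\le\frac{G_{(1)}+G_{(2)}}{2\sqrt\mu}.$$

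The matrix $L_G^{-1}$ divides these terms by $(G_{(1)}+G_{(2)})/2$. This proves the lemma. □

We now recall the reformulation from [5]. The following is the assumption made there, with $C^1$ strengthened to $C^2$.

**Assumption 3.1.** The function $h\in C^2(\mathbb R)$ vanishes only at $0$. There are $\eta_1,\eta_2\ge0$ such that $\mu\le h(\mu)\le\mu h'(\mu)$ and $h'(\mu)\le\eta_1h(\mu)+\eta_2$ for all $\mu\ge0$.

Examples are $h(\mu)=\mu$ and $h(\mu)=e^\mu-1$. Put $\eta:=\eta_1+\eta_2$. We have $h'\ge1$ on $[0,\infty)$, so $\eta\ge1$. The bound $h'/h\le\eta_1+\eta_2/\mu$ and Taylor's formula give, for $0<\mu\le1$,

$$h(\mu)\le C\mu,\qquad\max\{\mu/\eta,\ \mu-C\mu^2\}\le h(\mu)/h'(\mu)\le\mu.\tag{3.3}$$

For $z=(\mu,x,y)$ with $\mu>0$, we always write

$$\nu:=\mu^t,\qquad w:=(1-\nu)(x-y),\qquad R:=y-F(x),\qquad\phi:=(1+\nu)(x+y)-G(\mu,w).$$

The function $\phi$ is the regularized CHKS function of [5]. The system to be solved and its merit function are

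$$H(z):=(h(\mu),R,\phi),\qquad f(z):=\|H(z)\|^2.$$

Note that

$$p=x+\nu y-\phi/2,\qquad q=y+\nu x-\phi/2.\tag{3.4}$$

## 4. The class of smoothing Newton-type methods

**Algorithm 4.1** (Dong and Tang [5]).

**Step 0:** The parameters are $t\in(0,1/2]$, the data $h,\eta_1,\eta_2$ of Assumption 3.1, numbers $\delta,\sigma,\mu_0\in(0,1)$, and $\gamma\in(0,\mu_0]$ with $\gamma\eta<1$. Take any $z^0=(\mu_0,x^0,y^0)$ and put $k:=0$.

**Step 1:** Put $\zeta_k:=\gamma\min\{1,f(z^k)\}$.

**Step 2:** Solve $H'(z^k)\Delta z^k=-H(z^k)+\zeta_kh'(\mu_k)(1,0,0)$.

**Step 3:** Let $\alpha_k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ with $f(z^k+\alpha\Delta z^k)\le(1-\sigma\alpha^2)f(z^k)$.

**Step 4:** Put $z^{k+1}:=z^k+\alpha_k\Delta z^k$, increase $k$ by one and return to Step 1.

**Theorem 4.1** ([5, Theorems 3.3 and 4.1, Lemma 5.2]). *Let $F$ be monotone. Then $H'(z)$ is nonsingular whenever $\mu>0$. Algorithm 4.1 produces an infinite sequence, and $0<\zeta_k\le\mu_k$ for all $k$.*

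From now on, $\Delta z$ is the direction of Step 2 at a point $z$, and

$$\kappa:=-\frac{\Delta\mu}\mu=\frac{h(\mu)/h'(\mu)-\zeta}{\mu}.$$

By (3.3), $\mu_{k+1}\le(1-\alpha_k/\eta)\mu_k+\alpha_k\gamma$. Together with (3.3) and Theorem 4.1, this shows that the iterates satisfy

$$\mu_k<1,\qquad|\kappa_k|\le1,\qquad\kappa_k\ge-C\mu_k.\tag{4.1}$$

Since $\Delta\nu=-t\kappa\nu$ and $\Delta\phi=-\phi$, formula (3.4) gives

$$\Delta p=\Delta x+\nu\Delta y-t\kappa\nu y+\phi/2,\qquad\Delta q=\Delta y+\nu\Delta x-t\kappa\nu x+\phi/2.\tag{4.2}$$

Finally, $\zeta\le\gamma\min\{1,\|H\|\}$ implies $\zeta h'(\mu)\le\gamma\eta\|H\|$. Consequently, if

$$\alpha\le\frac{1-\gamma\eta}2\quad\text{and}\quad\|H(z+\alpha\Delta z)-H(z)-\alpha H'(z)\Delta z\|\le\frac{1-\gamma\eta}2\,\alpha\|H(z)\|,\tag{4.3}$$

then $f(z+\alpha\Delta z)\le(1-\frac{1-\gamma\eta}2\alpha)f(z)$, and $\alpha$ passes the test in Step 3.

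## 5. Complexity analysis

An *instance* consists of a monotone SOCCP and a starting point. It has *size at most* $M\ge2$ if $r\le M$, $\|H(z^0)\|\le M$, the Jacobian $F'$ is Lipschitz with constant $M$, and some solution satisfies $\|(x^*,y^*)\|\le M$. No bound on the dimensions $n_i$ or on $\|F'\|$ is imposed.

In this section, $U\lesssim V$ means $U\le M^CV$. We put

$$b:=\sqrt\mu/\nu\le1,\qquad d:=b+|\kappa|.$$

The first lemma does not use the Lipschitz constant of $F'$, which will matter in Section 6. Its first estimate is a quantitative form of [5, Theorem 5.1].

**Lemma 5.1.** *Let $F$ be monotone, let $r\le M$, and let some solution have norm at most $M$. Suppose that $0<\mu<1$, $|\kappa|\le1$ and $\|H(z)\|\le M\sqrt{\mu/\gamma}$. Then*

$$\|(x,y)\|\lesssim1,\qquad\operatorname{res}(x)\lesssim\nu,\qquad\|(\Delta x,\Delta y)\|\lesssim d,\qquad\mathcal E\lesssim\nu d^2.$$

*For $0\le\alpha\le1/2$, the values of $(1+\nu)(x+y)$, $w$ and $\sqrt\mu$ at $z+\alpha\Delta z$ differ from their linearizations at $z$ by $\lesssim\alpha^2\nu d^2$.*

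*Proof.* Suppose that $\|u\|,\|u'\|\le D$ and $\langle\xi,\xi'\rangle\ge-\nu D\|\xi\|$. With $Z:=\|(\xi,\xi')\|$, expansion gives

$$\langle\xi+\nu(\xi'+u),\ \xi'+\nu(\xi+u')\rangle\ge\nu(Z^2-6DZ-D^2)\ge\nu(Z^2/2-19D^2).\tag{5.1}$$

First take $\xi=x-x^*$, $\xi'=y-y^*$, $u=y^*-\phi/(2\nu)$ and $u'=x^*-\phi/(2\nu)$. Monotonicity gives $\langle\xi,\xi'\rangle\ge-\|R\|\|\xi\|$. Since $\|H\|\lesssim\nu b$, we may take $D\lesssim1$. By (3.4), the left side of (5.1) is

$$\langle p-x^*,q-y^*\rangle\le\langle p,q\rangle=r\mu\le r\nu.$$

Thus $\|(x,y)\|\lesssim1$. Next, $x-\Pi_{\mathcal K}(x-y)=\frac12\big(x+y-\sqrt{(x-y)^2}\big)$ and $\|G-\sqrt{w^2}\|\le2\sqrt{r\mu}$. Hence

$$\operatorname{res}(x)\le\|R\|+\|\phi\|/2+\nu(\|x\|+\|y\|)+\sqrt{r\mu}\lesssim\nu.$$

Now take $\xi=\Delta x$, $\xi'=\Delta y$, $u=-t\kappa y+\phi/(2\nu)$ and $u'=-t\kappa x+\phi/(2\nu)$. Since $\Delta y=F'(x)\Delta x-R$, we may take $D\lesssim d$. By (4.2) and (3.2), the left side of (5.1) equals $(r\kappa^2\mu-\mathcal E)/2$. Therefore $\mathcal E+\nu\|(\Delta x,\Delta y)\|^2\lesssim\nu d^2$.

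The last assertion follows from these bounds, from $\sqrt\mu\le\nu$, and from $|(1-\alpha\kappa)^a-1+a\alpha\kappa|\le C\alpha^2\kappa^2$ for $a\in\{t,1/2\}$. □

The lemma applies to every iterate of an instance of size at most $M$. Indeed, $f(z^k)\le M^2$ and $\zeta_k\le\mu_k$ imply $f(z^k)\le M^2\mu_k/\gamma$.

**Lemma 5.2.** *For an instance of size at most $M$, every step satisfies $\alpha_k\gtrsim\|H(z^k)\|\,b_k/d_k^2$.*

*Proof.* Drop the index and put $\bar\alpha:=\|H\|b/d^2$. Then $\bar\alpha d\le\|H\|\lesssim\sqrt\mu$ and $\bar\alpha\le\|H\|/b\lesssim1$.

Let $\alpha\le M^{-C_0}\bar\alpha$ with a large constant $C_0$. Since $\|\Delta w\|\lesssim d$, Lemma 3.1 applies to $\alpha(\Delta\mu,\Delta w)$. With Lemma 5.1 and (3.1), it shows that the linearization error of $\phi$ is $\lesssim\alpha^2\nu d^2/\sqrt\mu=\alpha^2d^2/b$. The linearization errors of $R$ and $h$ are $\lesssim\alpha^2d^2$.

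The total error is therefore $\lesssim\alpha^2d^2/b=(\alpha/\bar\alpha)\,\alpha\|H\|$. For large $C_0$, every such $\alpha$ satisfies (4.3). Hence $\alpha_k\ge\delta M^{-C_0}\bar\alpha$. □

**Theorem 5.1.** *For every instance of size at most $M$ and all $k\ge1$, the iterates of Algorithm 4.1 satisfy*

$$\mu_k+f(z^k)\le M^Ck^{-2/(3-2t)},\qquad\operatorname{res}(x^k)\le M^Ck^{-2t/(3-2t)}.$$

*In particular, $N(\varepsilon)\le M^C\varepsilon^{1-3/(2t)}$ for $0<\varepsilon\le1$.*

*Proof.* Consider one iteration, and mark new values by $+$. We distinguish two cases.

*Case 1: $\kappa\ge b/(2\eta)$.* Then $d\le C\kappa$. Since $\|H\|\ge\mu$, Lemma 5.2 gives

$$\mu-\mu^+=\alpha\kappa\mu\gtrsim\mu^2b/\kappa\ge\mu^2b.$$

Also $f^+\le f$.

*Case 2: $\kappa<b/(2\eta)$.* By (3.3), $\gamma f\ge\zeta=h/h'-\kappa\mu\ge\mu/(2\eta)$. By (4.1) and $\mu\le b$, we have $d\le Cb$. Lemma 5.2 now gives $\alpha\gtrsim\sqrt\mu/b=\nu\ge\sqrt\mu$. Consequently,

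$$f-f^+\ge\sigma\alpha^2f\gtrsim\alpha^2\mu,\qquad\mu^+-\mu\le C\alpha\mu^2\lesssim\alpha^2\mu,\qquad\alpha^2\mu\gtrsim\mu^2b.$$

Put $\Psi:=\mu+M^{C_0}f$ with a sufficiently large constant $C_0$. Then $\mu\le\Psi\lesssim\mu$. In both cases,

$$\Psi-\Psi^+\gtrsim\mu^2b=\mu^{5/2-t}\gtrsim\Psi^{1+a},\qquad a:=3/2-t.$$

By convexity, $(\Psi^+)^{-a}-\Psi^{-a}\ge a\Psi^{-1-a}(\Psi-\Psi^+)\gtrsim1$. Thus $\Psi_k\lesssim k^{-1/a}$. The remaining assertions follow from $\operatorname{res}(x^k)\lesssim\mu_k^t$. □

## 6. Worst-case examples

**Theorem 6.1.** *Fix any parameters as in Step 0 of Algorithm 4.1. For every sufficiently small $\varepsilon>0$, the following instances exist, each with a unique solution.*

(i) *An instance on $\mathbb R^n_+$, with $n\le C\log(1/\varepsilon)$ and size at most $\log^C(1/\varepsilon)$, for which*

$$N(\varepsilon)\ge c\,\varepsilon^{1-3/(2t)}.$$

(ii) *An instance on $\mathbb R^3_+\times\mathcal K^3$, with size at most $C$, for which*

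$$N(\varepsilon)\ge\begin{cases}c\,\varepsilon^{1-3/(2t)},&1/4\le t\le1/2,\\ c\,\varepsilon^{-1-1/t},&0<t<1/4.\end{cases}$$

The construction has two stages. In the first, two coordinates force short steps, so that $\|H\|=O(\mu)$ holds from the start until $\nu$ is of order $\varepsilon$. In the second, the other coordinates make the iterates turn rapidly. Every turn lowers one component of $\phi$, while the line search prevents $\|H\|$ from growing. This forces many steps.

Put $\bar\mu:=(2\varepsilon)^{1/t}$, so that $\sqrt{\bar\mu}\le2\varepsilon$. In this section, $U\lesssim V$ means $U\le n^CV$. Unless stated otherwise, $o(1)$ refers to $\varepsilon\to0$ and is uniform in $k$.

### 6.1. The two problems

Let $X\ge24$ be a large constant and let $B\ge X$. Both are chosen below. Write $s:=x_1-X$, and let $[s]$ be the projection of $s$ onto $[-X,X]$. Both examples begin with three one-dimensional blocks:

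$$F_1(x)=\int_0^s3[\tau]^2\,d\tau,\qquad F_2(x)=B^2(x_2-X)+Bg(s),\qquad F_3(x)=\varepsilon(x_3-X).$$

We call $g\in C^1(\mathbb R)$ *admissible* if $g(0)=0$ and $|g'(s)|\le3|[s]|$. An example is $g_0(s):=\int_0^s2[\tau]\,d\tau$. For admissible $g$, the map $(F_1,F_2)$ is monotone, because $g'(s)^2\le12[s]^2$. The unique solution of these three blocks is $x_i=X$, $y_i=0$.

**Example 6.1.** Put $a_4:=\sqrt\varepsilon$ and $a_{i+1}:=\frac12(1-4\varepsilon)a_i-2\sqrt{\bar\mu}$. Let $n$ be the last index with $a_n\ge\sqrt{\bar\mu}$. We have

$$a_{i+1}\le a_i/2,\qquad a_{i+1}+4\sqrt{\bar\mu}\ge\tfrac12(1-4\varepsilon)(a_i+4\sqrt{\bar\mu})\qquad(4\le i\le n).$$

Hence $n\le C\log(1/\varepsilon)$ and $2^n\asymp\sqrt{\varepsilon/\bar\mu}$. Take $\mathcal K=\mathbb R^n_+$ and

$$F_4=x_4-\sqrt\varepsilon\,(x_3-5X/12),\qquad F_{i+1}=x_{i+1}-x_i-F_i+a_{i+1}+3\sqrt{\bar\mu}\quad(4\le i<n).$$

With $u_i:=x_i+y_i$ and $v_i:=x_i-y_i$, the equations $R_4=\dots=R_n=0$ read

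$$v_4=\sqrt\varepsilon\,(x_3-5X/12),\qquad v_{i+1}=u_i-(a_{i+1}+3\sqrt{\bar\mu}).\tag{6.1}$$

The shifts $a_{i+1}+3\sqrt{\bar\mu}\le4a_{i+1}$ sum to at most $4\sqrt\varepsilon$.

The map $F$ is monotone, because increments along its graph satisfy

$$\sum_{i\ge3}dx_i\,dy_i=\varepsilon\,dx_3^2+\tfrac14\sum_{i\ge4}(du_i^2-dv_i^2)=\tfrac34\varepsilon\,dx_3^2+\tfrac14du_n^2.$$

The solution is determined by (6.1) and $u_i=|v_i|$. It has $|v_i|\le C\sqrt\varepsilon$ for $i\ge4$, so its norm is at most $C$.

**Example 6.2.** Take $\mathcal K=\mathbb R^3_+\times\mathcal K^3$. Identify $(x_5,x_6)$ with a complex number $\bar x$, and use the same notation for other vectors; the bar does not denote conjugation. Put $\rho:=\max\{\varepsilon,\sqrt{\bar\mu}/\varepsilon\}\le2$ and

$$F_4=x_4-\rho,\qquad\bar F=\varepsilon(\bar x-\beta(x_3)),\qquad\beta(\tau):=5\rho\,\omega(\tau/X)\,e^{\mathrm i\tau/(5\rho)}.$$

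Here $\omega:\mathbb R\to[0,1]$ is a fixed smooth function that equals $0$ on $(-\infty,1/7]$ and $1$ on $[1/4,\infty)$.

For large $X$ we have $|\beta'|\le2$, so $F$ is monotone. Since $\rho\ge\varepsilon$, we also have $\varepsilon|\beta''|\le C$. For $x_3=X$, the last block is strongly monotone and has a unique solution. This solution satisfies $x_4^2\le\rho x_4+5\varepsilon\rho|\bar x|$ and $|\bar x|\le x_4$. Hence the solution of the whole problem again has norm at most $C$.

### 6.2. Forcing a small residual

Fix $\theta>0$ with $(1+2\theta)\gamma\eta<1$, and put $\kappa_0:=(1-(1+2\theta)\gamma\eta)/\eta\in(0,1)$. Choose $A_0$ with $(1+2\theta)h(\mu)\le A_0\mu$ on $[0,1]$, and put $A:=16^{1/t}A_0$. From (3.3), $\zeta h'\le\gamma\eta\|H\|$ and $\zeta\le\gamma\|H\|^2$, we get

$$\|H\|\le(1+2\theta)h(\mu)\ \Rightarrow\ \kappa\ge\kappa_0,\qquad\|H\|\le A\mu\ \Rightarrow\ 1-C\mu\le\kappa\le1.\tag{6.2}$$

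Let $I:=\{3,\dots,n\}$ in Example 6.1 and $I:=\{3,4\}$ in Example 6.2. The functions $F_i$ with $i\in I$ are affine, so Newton steps preserve the equations $R_i=0$. We call $z$ *tight* if

$$0<\mu\le\mu_0,\qquad\|H(z)\|\le A\mu,\qquad\kappa\ge\kappa_0,\qquad R_i=0\ \ (i\in I).$$

Lemma 5.1 applies at tight points with $M=Cn$. In the next two lemmas, all constants are independent of $B\ge X$ and of the admissible function $g$.

**Lemma 6.1.** *The constant $X$ can be chosen so that the following statements hold for small $\varepsilon$.*

(a) *At a tight point, $G_1,G_2\ge1$ and*

$$-X/2\le s<0,\qquad\nu\le|s|^3\le C\nu,\qquad c|s|\le\Delta s\le|s|/2.$$

*In particular, $\operatorname{res}(x)\ge|\min\{x_1,F_1(x)\}|\ge\nu$.*

(b) *Let $0<\mu\le\mu_0$, $R_3=0$ and $|\phi_3|\le A\mu$. If $\nu\ge7\varepsilon$, then $x_3<X/7$. If $\nu\le2\varepsilon$, then $x_3=X\varepsilon/(\varepsilon+\nu)+o(1)$.*

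(c) *At a tight point of Example 6.1, $|v_i|,|\Delta v_i|,|\Delta w_i|\lesssim\sqrt\varepsilon+\sqrt\mu$ for $i\ge4$.*

*Proof.* Consider a one-dimensional block with $|\phi_i|\le A\mu$. By (3.4),

$$p_i-\nu q_i=(1-\nu^2)x_i-(1-\nu)\phi_i/2.\tag{6.3}$$

Since $\nu\le\mu_0^t<1$, the condition $x_i\ge X/7$ implies $p_i\ge cX\ge2$ for large $X$. Then $q_i=\mu/p_i\le\mu/2$. Using (3.4) again, we obtain

$$y_i+\nu x_i\ge-A\mu\ \text{ always},\qquad|y_i+\nu x_i|\le A\mu\ \text{ if }x_i\ge X/7.\tag{6.4}$$

Moreover, (4.2) and $q_i\Delta p_i+p_i\Delta q_i=-\kappa\mu$ give

$$(q_i+\nu p_i)\Delta x_i+(p_i+\nu q_i)\Delta y_i=-\kappa\mu+t\kappa\nu(p_ix_i+q_iy_i)-G_i\phi_i/2.\tag{6.5}$$

(a) In this part, $o(1)$ refers to $X\to\infty$, uniformly over tight points. If $s<0$, then (6.4) gives $F_1\ge-X-2A$. So $s\ge-X/2$ in all cases, and (6.4) yields $|F_1+\nu(X+s)|\le2A\nu$. It follows that $s<0$ and $s^3=-\nu X(1+o(1))$. In particular, $\nu=o(s^2)$.

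Insert $\Delta y_1=3s^2\Delta s-R_1$ into (6.5) and divide by $p_1$. This gives $3s^2\Delta s=t\kappa\nu X(1+o(1))$, that is, $\Delta s=\frac13t\kappa|s|(1+o(1))$.

Next, $|g(s)|\le\frac32s^2\le X$ for large $X$. By (6.4), $(B^2+\nu)(x_2-X)\ge-BX-X-2A$, so $x_2\ge X-2$. Hence $G_i\ge p_i\ge2$ for $i=1,2$. We now fix a large $X>56A$.

(b) Apply (6.4) with $y_3+\nu x_3=(\varepsilon+\nu)x_3-\varepsilon X$. If $\nu\ge7\varepsilon$ and $x_3\ge X/7$, then $x_3\le X/8+A$, a contradiction. If $\nu\le2\varepsilon$, then $\mu/\nu=o(1)$. The first part of (6.4) gives $x_3\ge X/3-o(1)$, and the second gives the assertion.

(c) Put $\lambda:=\sqrt\varepsilon+\sqrt\mu$. From $(1+\nu)u_i=G_i+\phi_i$, we get $|u_i|\le|v_i|+C\sqrt\mu$. So $|u_i|,|v_i|\lesssim\lambda$ by (6.1). Differentiating the same identity and using (3.1), we get

$$|\Delta w_i|\le|\Delta v_i|+|v_i|,\qquad|\Delta u_i|\le|\Delta v_i|+|v_i|+|u_i|+C\sqrt\mu.$$

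Since $\Delta v_{i+1}=\Delta u_i$ and $|\Delta v_4|\lesssim\sqrt\varepsilon$, summation over $i$ proves (c). □

**Lemma 6.2.** *Let $z$ be tight with $\nu\ge7\varepsilon$. In Example 6.2, assume also that $\bar x=\bar y=0$; then $\Delta\bar x=\Delta\bar y=0$. There is a constant $C_1$ such that $S:=(R_1,\phi)$ satisfies*

$$\|S(z+\alpha\Delta z)-(1-\alpha)S(z)\|\lesssim\alpha^2\nu\qquad(0\le\alpha\le n^{-C_1}).$$

*Proof.* By Lemma 6.1(b), $x_3<X/7$. In Example 6.2, $\beta$ therefore vanishes near $x_3$. The Newton system is then invariant under a change of sign of $(\Delta\bar x,\Delta\bar y)$, so these components vanish. Along the step, the last block reduces to the one-dimensional block $i=4$.

We claim that

$$|\Delta w_i|\lesssim G_i=\sqrt{w_i^2+4\mu}\qquad(i\in\{1,2\}\cup I).\tag{6.6}$$

For $i=1,2$, this follows from Lemma 5.1 and $G_i\ge1$.

For $i=3$, identity (6.3) and its counterpart for $y_3$ give $|x_3|,|y_3|\le CG_3$. The right side of (6.5) therefore has modulus $\lesssim\mu+\nu G_3^2$. Since $\Delta y_3=\varepsilon\Delta x_3$ and $q_3+\nu p_3\ge\max\{\mu/G_3,\nu G_3\}$, we get $|\Delta x_3|\lesssim G_3$. This gives (6.6).

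In Example 6.2, $w_4=(1-\nu)\rho$ and $\Delta w_4=t\kappa\nu\rho$, so (6.6) holds for $i=4$.

In Example 6.1, the case $i\ge4$, $\mu\ge\varepsilon$ follows from Lemma 6.1(c). Let $\mu<\varepsilon$. Then $n^C\nu=o(1)$ for every constant $C$, and $u_i\ge(1-2\nu)|v_i|-A\mu$. Starting from $|v_4|\ge X\sqrt\varepsilon/4$, formula (6.1) gives $|v_i|\ge(X/4-4-o(1))\sqrt\varepsilon\ge\sqrt\varepsilon$. Lemma 6.1(c) again yields (6.6).

The second derivative of $\sqrt{w_i^2+4\mu}$ in the direction $(\Delta\mu,\Delta w_i)$ is

$$4\big(\mu(\Delta w_i)^2-w_i\Delta w_i\Delta\mu-(\Delta\mu)^2\big)/G_i^3.$$

By (6.6) and $|\Delta\mu|\le\mu$, the value of $G_i$ changes by at most a factor $2$ on a segment of length $\alpha\le n^{-C_1}$ in this direction, if $C_1$ is large. On that segment, the second derivative has modulus $\lesssim\mu/G_i\le\nu$. The last assertion of Lemma 5.1 now gives the estimate for $\phi$. The error of $R_1$ is at most $3|s|\alpha^2(\Delta s)^2\le C\alpha^2\nu$. □

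**Lemma 6.3.** *In each example, one can choose $B\lesssim1$, a starting point, and an admissible $g$ whose derivative has Lipschitz constant at most $C$, with the following property. For some $k_0$, the iterates $z^0,\dots,z^{k_0}$ of Algorithm 4.1 are tight, and*

$$7\varepsilon\le\nu_{k_0}\le8\varepsilon,\qquad\|H(z^{k_0})\|\le A_0\mu_{k_0},\qquad g(s)=s^2\ \text{ on }[s_{k_0},0].$$

*Proof.* Take $B=n^{C_2}$, where $C_2$ is a sufficiently large constant. Let $\chi$ be a smooth function supported in $[-c_0,c_0]$, with $\chi(0)=0$, $\chi'(0)=1$ and $|\chi'|\le1$. The number $c_0\le1/4$ is fixed in Part 2 and does not affect the sequence of Part 1.

*Part 1: the sequence.* Choose $z^0$ so that, for $g=g_0$,

$$\phi=0,\qquad R_2=-\theta\mu_0,\qquad R_i=0\ \ (i\ne2).$$

In Example 6.2, take $\bar x=\bar y=0$. The scalar equations can be solved one at a time. Indeed, each $F_i$ depends only on $x_1,\dots,x_i$ and is nondecreasing in $x_i$, while the derivatives of the scalar $\phi_i$ in $x_i$ and $y_i$ are at least $2\nu_0$. In Example 6.2, Lemma 6.1(b) shows that $\beta(x_3^0)=0$, so $\bar R=0$ as required.

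Suppose that $z^k$ is tight for $g_0$ and that $\nu_k>8\varepsilon$. Let $\alpha_k$ be the largest power of $\delta$ with

$$\alpha_k\le B^{-1/2}\mu_k\nu_k^{-2/3}.\tag{6.7}$$

In particular, $\alpha_k\le B^{-1/2}$. The number $\Delta s_k$ does not depend on $g'(s_k)$. Put

$$\ell_k:=\alpha_k\Delta s_k,\qquad\chi_k(s):=\ell_k^2\,\chi\big((s-s_k)/\ell_k\big).$$

On the support of $\chi_k$ we have $|\chi_k'|\le\ell_k\le|s|\le X$, so $g_0+\chi_k$ is admissible. Let $\Delta z^k$ be the Newton direction for this function, and put $z^{k+1}:=z^k+\alpha_k\Delta z^k$. The slope used at $s_k$ is $2s_k+\ell_k$. This is the slope of the chord of $s^2$ between $s_k$ and $s_{k+1}$. Hence $R_2^{k+1}=(1-\alpha_k)R_2^k$ exactly.

Let $m_k:=\mu_0\prod_{j<k}(1-\alpha_j)\le\mu_k$. We show by induction that

$$R_2^k=-\theta m_k,\qquad\|S(z^k)\|\le\theta m_k,\qquad R_i^k=0\ \ (i\ge3).\tag{6.8}$$

These relations imply $\|H(z^k)\|\le(1+2\theta)h(\mu_k)$. So $z^k$ is tight by (6.2).

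Assume (6.8) up to index $k$. For $j\le k$ and $a\in(0,1]$, we have $\mu_j^a-\mu_{j+1}^a\ge a\kappa_0\alpha_j\mu_j^a$. Therefore

$$\sum_{j\le k}\alpha_j\mu_j^a\le\frac1{a\kappa_0}.$$

By (6.2), $\mu_{j+1}/m_{j+1}\le(1+C\alpha_j\mu_j)\mu_j/m_j$. Thus $m_j\asymp\mu_j$ for $j\le k+1$. Since $S(z^0)=0$, Lemma 6.2 and (6.7) give

$$\frac{\|S(z^{k+1})\|}{m_{k+1}}\lesssim\sum_{j\le k}\frac{\alpha_j^2\nu_j}{\mu_j}\le B^{-1/2}\sum_{j\le k}\alpha_j\nu_j^{1/3}\le CB^{-1/2}.$$

For large $C_2$, the left side is at most $\theta$. Also $\nu_{k+1}\ge7\varepsilon$. In Example 6.2, Lemmas 6.1(b) and 6.2 then give $\bar x=\bar y=\bar R=0$ at $z^{k+1}$. This completes the induction.

As long as $\nu_k>8\varepsilon$, the numbers $\kappa_k\alpha_k$ are bounded away from zero. So there is a first index $k_0$ with $\nu_{k_0}\le8\varepsilon$.

*Part 2: the function.* By Lemma 6.1(a) and (6.7), $\ell_k\asymp B^{-1/2}\mu_k^{1-t/3}$. Hence there is a constant $C_3\ge1$ with $\ell_j\le C_3\ell_k$ whenever $j\ge k-1$. Put

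$$c_0:=\frac{1-\delta}{4C_3^2},\qquad g:=g_0+\sum_{k<k_0}\chi_k.$$

The support of $\chi_k$ extends over at most a quarter of each adjacent gap between the points $s_j$. The supports are therefore disjoint. Thus $g$ is admissible, $g'$ has Lipschitz constant at most $2+\max|\chi''|$, and $g=s^2$ on $[s_{k_0},0]$. At every $s_k$, the function $g$ has the value and slope used in Part 1.

*Part 3: the line search.* Fix $k<k_0$. For the step $\alpha_k$, the linearization error of $H$ is

$$\lesssim\alpha_k^2\nu_k\le B^{-1/2}\alpha_k\|H(z^k)\|.$$

So (4.3) holds, and $\alpha_k$ passes the test.

Let $\alpha\in[\alpha_k/\delta,1]$, $z':=z^k+\alpha\Delta z^k$ and $\ell:=\alpha\Delta s_k\ge\ell_k/\delta$. Then $R_2(z')=-(1-\alpha)\theta m_k-T$, where

$$T:=B\big(g(s_k+\ell)-g(s_k)-g'(s_k)\ell\big)\ge B\big(\ell^2-\ell_k\ell-c_0C_3^2\ell_k^2\big)\ge\frac{1-\delta}2B\ell^2.$$

We have $\ell^2\asymp\alpha^2\nu_k^{2/3}$, and $\alpha$ exceeds the right side of (6.7). Hence

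$$T\ge c\big(\sqrt B\,\alpha\mu_k+B\alpha^2\nu_k\big).$$

If $\alpha>n^{-C_1}$, then $|R_2(z')|\ge T>A\mu_k\ge\|H(z^k)\|$ for large $C_2$.

If $\alpha\le n^{-C_1}$, we use that only the components $h$, $R_2$ and $S$ of $H(z^k)$ can be nonzero. Lemma 6.2 gives

$$\langle H(z')-H(z^k),H(z^k)\rangle\ge\theta m_kT-n^C\mu_k(\alpha\mu_k+\alpha^2\nu_k)>0$$

for large $C_2$.

In both cases $f(z')>f(z^k)$. So Step 3 rejects every longer step and selects $\alpha_k$. □

### 6.3. Counting the iterations

We now run Algorithm 4.1 on the instances of Lemma 6.3. Their size is at most $n^C$, and $\mu_k\to0$ by Theorem 5.1. Let $k_1$ and $k_2$ be the first indices with $\nu_k\le2\varepsilon$ and $\nu_k\le\varepsilon$, respectively. Sums below run over $k_1\le k<k_2$.

**Lemma 6.4.** *All iterates up to $z^{k_2}$ are tight. Moreover,*

$$x_3^{k_1}=X/3+o(1),\qquad x_3^{k_2}=X/2+o(1),\qquad\mu_{k_2}\asymp\bar\mu,\qquad\sum\alpha_k^2\le C\bar\mu\,\varepsilon^{-2/3}.$$

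*Suppose that some index $j$, some $\varrho>0$ and some numbers $\psi_k\ge0$ satisfy*

$$\phi_j^{k+1}\le(1-\alpha_k)\phi_j^k-c\varrho\psi_k^2+n^C\varepsilon\alpha_k^2\qquad(k_1\le k<k_2).\tag{6.9}$$

*Then $N(\varepsilon)\ge c\varrho\,\bar\mu^{-1}\big(\sum\psi_k\big)^2$.*

*Proof.* Since $f$ decreases, $\|H(z^k)\|\le A_0(8\varepsilon)^{1/t}\le C\bar\mu$ for all $k\ge k_0$.

Suppose that $k\ge k_0$, $\varepsilon/2\le\nu_k\le8\varepsilon$ and $s_k\ge s_{k_0}$. The choice of $A$ and (6.2) show that $z^k$ is tight. Thus $s_k<s_{k+1}<0$, and

$$R_2^{k+1}=(1-\alpha_k)R_2^k-B\alpha_k^2(\Delta s_k)^2,\qquad(\Delta s_k)^2\asymp\varepsilon^{2/3}.\tag{6.10}$$

It follows that $\alpha_k^2\le C\bar\mu\varepsilon^{-2/3}=o(1)$. By induction, all iterates up to $z^{k_2}$ are tight, $\nu_{k_1}=2\varepsilon(1+o(1))$ and $\nu_{k_2}=\varepsilon(1+o(1))$. Lemma 6.1(b) gives the values of $x_3$. Since $\mu_{k+1}\le(1-\kappa_0\alpha_k)\mu_k$, we also have $\sum\alpha_k\le C$.

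Consequently, every component $Y$ of $H$ satisfies

$$\sum\big((1-\alpha_k)Y^k-Y^{k+1}\big)=Y^{k_1}-Y^{k_2}-\sum\alpha_kY^k\le C\bar\mu.$$

For $Y=R_2$, formula (6.10) gives the bound on $\sum\alpha_k^2$. For $Y=\phi_j$, formula (6.9) gives

$$c\varrho\sum\psi_k^2\le C\bar\mu+Cn^C\varepsilon^{1/3}\bar\mu\le C\bar\mu.$$

By Lemma 6.1(a), $\operatorname{res}(x^k)\ge\nu_k>\varepsilon$ for every $k<k_2$. So $N(\varepsilon)\ge k_2-k_1$, and the Cauchy–Schwarz inequality completes the proof. □

To verify (6.9), we use the following identity for nonzero planar vectors $P,P^+$ that form the angle $\psi\in[0,\pi]$:

$$|P^+|-|P|=\Big\langle\frac P{|P|},P^+-P\Big\rangle+|P^+|(1-\cos\psi).\tag{6.11}$$

*Proof of Theorem 6.1(i).* Consider Example 6.1 for $k_1\le k\le k_2$. By Lemmas 6.1(c) and 6.4, one step changes each $v_i$, $i\ge4$, by at most $n^C\varepsilon^{1/6}\sqrt{\bar\mu}\le\sqrt{\bar\mu}$.

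From $(1+\nu)u_i=G_i+\phi_i$ and (6.1), we obtain for $4\le i<n$:

$$|v_i|\le\sqrt{\bar\mu}\ \Rightarrow\ u_i\le3\sqrt{\bar\mu}\ \Rightarrow\ v_{i+1}\le-a_{i+1},$$

$$|v_i|\ge a_i\ \Rightarrow\ u_i\ge(1-4\varepsilon)a_i-\sqrt{\bar\mu}\ \Rightarrow\ v_{i+1}\ge a_{i+1}.$$

A *crossing* of $v_i$ is an interval of iteration indices with $v_i\le-a_i$ at one end and $v_i\ge a_i$ at the other. Every crossing contains an index with $|v_i|\le\sqrt{\bar\mu}$. By the two implications, this index splits it into two crossings of $v_{i+1}$. By Lemma 6.4, $[k_1,k_2]$ is a crossing of $v_4$. Hence it splits into $2^{n-4}$ crossings of $v_n$.

Let $P^k:=(w_n^k,2\sqrt{\mu_k})$, and let $\psi_k$ be the angle between $P^k$ and $P^{k+1}$. During each crossing of $v_n$, this vector turns by at least $2\arctan(1/4)$. Therefore

$$\sum\psi_k\ge c\,2^n\ge c\sqrt{\varepsilon/\bar\mu}.$$

We have $G_n^k=|P^k|\ge c\sqrt{\bar\mu}$. So (6.11) and the last assertion of Lemma 5.1 give (6.9) with $j=n$ and $\varrho=\sqrt{\bar\mu}$. Lemma 6.4 yields

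$$N(\varepsilon)\ge c\,\varepsilon\bar\mu^{-3/2}\ge c\,\varepsilon^{1-3/(2t)}.\qquad\square$$

*Proof of Theorem 6.1(ii).* Consider Example 6.2 for $k_1\le k\le k_2$. By Lemma 6.1(b), $x_3>X/4$, so $\beta(x_3)=5\rho e^{\mathrm ix_3/(5\rho)}$. Also $w_4=(1-\nu)\rho$, $\sqrt\mu\le\varepsilon\rho$ and $\bar\mu=o(\varepsilon\rho)$. In the last block,

$$G_4=\Gamma(2\sqrt\mu,w_4,|\bar w|),\qquad\bar G=\frac{w_4}{G_4}\bar w,\qquad\Gamma(m,u,v):=\frac12\sum_\pm\sqrt{(u\pm v)^2+m^2}.$$

Substituting $\bar y=\varepsilon(\bar x-\beta)+\bar R$ into the definition of $\bar\phi$ gives

$$\Big(\frac{(1+\nu)(1+\varepsilon)}{(1-\nu)(1-\varepsilon)}-\frac{w_4}{G_4}\Big)\bar w=\frac{2(1+\nu)}{1-\varepsilon}(\varepsilon\beta-\bar R)+\bar\phi=2\varepsilon\beta(x_3)(1+o(1)).\tag{6.12}$$

The first fraction lies in $(1,1+7\varepsilon]$, and $G_4>w_4$. So the factor on the left is positive, and

$$\arg\bar w^k=\frac{x_3^k}{5\rho}+o(1)\pmod{2\pi}.\tag{6.13}$$

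We claim that $|\bar w|\ge w_4$. Otherwise $G_4\le w_4+2\sqrt\mu$, and the left side of (6.12) has modulus at most $7\varepsilon\rho+G_4-w_4\le9\varepsilon\rho$. The right side has modulus $(10+o(1))\varepsilon\rho$, a contradiction.

Next, put $\tau_k:=(x_3^{k+1}-x_3^k)/(5\rho)$. The Newton equation gives

$$5\varepsilon\rho\,|e^{\mathrm i\tau_k}-1-\mathrm i\tau_k|=|\bar R^{k+1}-(1-\alpha_k)\bar R^k|\le C\bar\mu.$$

Thus $\tau_k=o(1)$, so no step skips a revolution. Let $\psi_k$ be the angle between $\bar w^k$ and $\bar w^{k+1}$. The errors in (6.13) telescope, and we get

$$\sum\psi_k\ge\frac{x_3^{k_2}-x_3^{k_1}}{5\rho}-o(1)\ge\frac c\rho.$$

The function $\Gamma$ is convex and has a bounded gradient. At our points $\partial\Gamma/\partial v\ge1/3$, because $v\ge u\ge\rho/2$ and $m\le2\varepsilon\rho$. Apply the gradient inequality for $\Gamma$, then (6.11) with $P=\bar w^k$, and then the last assertion of Lemma 5.1. This gives

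$$G_4^{k+1}\ge G_4^k+\alpha_k\Delta G_4^k+c\rho\psi_k^2-C\varepsilon\alpha_k^2.$$

Hence (6.9) holds with $j=4$ and $\varrho=\rho$. Lemma 6.4 yields

$$N(\varepsilon)\ge\frac c{\rho\bar\mu}\ge c\min\{\varepsilon^{1-3/(2t)},\ \varepsilon^{-1-1/t}\}.$$

The first term is the minimum exactly when $t\ge1/4$. Since $n=6$, the size of the instance is at most $C$. □

The instances in Theorem 6.1 depend on $\varepsilon$. The first stage alone gives a single instance with a sublinear, though faster, rate.

**Corollary 6.1.** *For any parameters as in Step 0, there is one instance on $\mathbb R^2_+$, with a Lipschitz Jacobian and a unique solution, for which $\operatorname{res}(x^k)\asymp k^{-3t/(3-2t)}$ for all $k\ge1$.*

*Proof.* Keep only $F_1$ and $F_2$, and continue the construction of Lemma 6.3 indefinitely. The supports of the $\chi_k$ are disjoint and accumulate only at $0$, so $g$ is still admissible and $g'$ is Lipschitz. We have $\mu_k-\mu_{k+1}\asymp\mu_k^{2-2t/3}$ and $\mu_{k+1}\ge\mu_k/2$. Hence $\mu_k\asymp k^{-3/(3-2t)}$. By Lemmas 5.1 and 6.1(a), $\operatorname{res}(x^k)\asymp\nu_k$. □

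**Remark 6.1.** The exponent is not caused by the factor $\alpha^2$ in Step 3. Theorems 5.1 and 6.1 remain true for the Armijo test $f(z+\alpha\Delta z)\le(1-\sigma\alpha)f(z)$ with $0<\sigma\le(1-\gamma\eta)/2$. The proofs use only that (4.3) implies acceptance and that an accepted step reduces $f$ by at least $\sigma\alpha^2f$.

## 7. Concluding remarks

For $\mu_0<1$ and $h\in C^2$, the methods of Dong and Tang have complexity exponent exactly $3/(2t)-1$ on solvable monotone problems with a Lipschitz Jacobian, among bounds that are polynomial in the size. None of the other parameters affects this exponent. For $t\in[1/4,1/2]$, the bound is attained up to a constant factor in dimension six.

The bound is the product of two factors, evaluated at $\mu^t=\varepsilon$. The factor $1/\mu$ arises because the merit function can confine the residuals to size $h(\mu)\asymp\mu$. The factor $\mu^{t-1/2}$ is the largest curvature of the smoothing function along a Newton direction. The examples show that both effects can persist together.

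One case is not settled. For $t<1/4$ and instances of bounded size, we have shown only that the exponent lies between $1+1/t$ and $3/(2t)-1$. Whether the growing size in Example 6.1 is necessary in this range remains open.
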